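# Signal detection separates weak and strong Besov balls

Claude

*Autonomous unpublished manuscript*

**Summary**

Rivoirard (2006) showed that a weak Besov ball $\mathcal{WB}_{s,p,q}(C)$ can be estimated at the same minimax rate as the strong ball $\mathcal B_{s,p,q}(C)$ inside it. We prove a lower bound showing that this equivalence does not extend to signal detection. We work in the Gaussian sequence model, with distance measured in $\mathcal B_{s',r,r}$ ($0\le s'<s$, $r\ge1$), in the regular zone $p(s+\frac12)>r(s'+\frac12)$. We find the detection rate of every weak ball in this zone. It differs from that of the strong ball if and only if
$$\frac1r=\frac\tau p+\frac{1-\tau}2,\qquad\text{where }\tau=\frac{s'+1/4}{s+1/4}.$$
On this surface we also obtain the exact asymptotic detection boundary, in terms of a deterministic extremal problem. When $p=2$ or $q=p$, the sharp lower bound comes from Pareto laws. For $p=2$, a logarithmic gap also appears for confidence balls and, when $s\le\frac14$, for estimation of the squared norm.

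**Keywords:** least favorable priors, minimax testing, Pareto distribution, quadratic functional, separation rate, weak Besov spaces.

## 1 Introduction

A weak Besov constraint limits the number of wavelet coefficients above each threshold, whereas a strong constraint limits sums of their powers. Weak constraints arise in nonlinear approximation (Cohen, DeVore and Hochmuth, 2000) and as maxisets of thresholding rules (Cohen, DeVore, Kerkyacharian and Picard, 2001).

For estimation, the larger class seems to cost only a constant. Johnstone (1994) proved this for weak $l_p$ balls with $p<2$, using Pareto priors. Rivoirard (2006) proved it for the balls $\mathcal{WB}_{s,p,q}(C)$ under Besov losses, throughout the regular zone and, with an extra smoothness assumption, in the critical zone. We ask how far this equivalence goes.

The first question is whether it holds for signal detection. Theorem 1 answers this in the whole regular zone. The weak and strong rates agree except on one surface of parameters, where the weak rate is slower by at least a power of the logarithm. The surface contains the Hilbert case. For $L_2$ distance, noise level $\varepsilon$ and every $s>0$, the detection rate over $\mathcal{WB}_{s,2,q}(C)$ is
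$$\varepsilon^{4s/(4s+1)}\,(\log(1/\varepsilon))^{1/(8s+2)},$$
instead of the classical $\varepsilon^{4s/(4s+1)}$.

The second question is the exact size of the gap, and which signals produce it. Theorems 2 and 3 give the sharp detection boundary on the whole surface, for every $q$. For $p=2$, the weak ball is exactly as hard as a strong ball whose radius is multiplied by $\sqrt{2\log(C/\varepsilon)/(4s+1)}$ and whose index $q$ is replaced by $\max(q,2)$. The hard signals occupy a few levels and have Pareto coefficients. For $p\ne2$, they occupy logarithmically many levels, each with its own range of amplitudes.

The last question is whether the gap is visible in estimation problems. Corollary 1 shows that it is. For instance, the squared norm can be estimated at the parametric rate over $\mathcal B_{1/4,2,q}(C)$, but not over $\mathcal{WB}_{1/4,2,q}(C)$.

Detection over strong balls is classical: see Ermakov (1990), Ingster (1993), Lepski and Spokoiny (1999) and especially Ingster and Suslina (1998, 2000). The two polynomial exponents in Theorem 1 are those of that theory. We also borrow its mixture priors and its convexity argument for quadratic tests.

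The closest work on weak balls known to us is Fromont, Laurent and Reynaud-Bouret (2011). They test homogeneity of a Poisson process in $L_2$ distance, over weak $l_p$ bodies with $p<2$ intersected with strong Besov bodies. That case lies outside the regular zone. Ermakov (2017) identifies $\mathcal B_{s,2,\infty}$ as the maxiset of several quadratic tests, which points towards a loss at $p=2$ for those tests. To our knowledge, the results below for weak balls are new.

Sections 2 and 3 define the balls and the testing problem. Section 4 states and discusses the results, and Section 5 proves the theorems. Section 6 solves the extremal problem for $q=p$.

## 2 Strong and weak Besov balls

We identify a signal with its wavelet coefficients $\beta=(\beta_{jk})$, $j\ge0$, $0\le k<2^j$. Throughout,
$$0\le s'<s<\infty,\qquad 0<p,q<\infty,\qquad 1\le r<\infty,$$
and we put
$$a=p(s+\tfrac12),\qquad b=r(s'+\tfrac12).$$
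Our $r$ is the $p'$ of Rivoirard (2006). The strong and weak balls are
$$\mathcal B_{s,p,q}(C)=\Big\{\beta:\ \sum_j\Big(2^{j(a-1)}\sum_k|\beta_{jk}|^p\Big)^{q/p}\le C^q\Big\},$$
$$\mathcal{WB}_{s,p,q}(C)=\Big\{\beta:\ \sup_{\lambda>0}\sum_j\Big(2^{j(a-1)}\lambda^p\,\#\{k:|\beta_{jk}|>\lambda\}\Big)^{q/p}\le C^q\Big\}.$$
We abbreviate them to $\mathcal B$ and $\mathcal{WB}$. By Markov's inequality, $\mathcal B\subset\mathcal{WB}$. Distances are measured in the $\mathcal B_{s',r,r}$ norm,
$$\|\beta\|^r=\sum_j2^{j(b-1)}\sum_k|\beta_{jk}|^r,$$
which is the $L_2$ norm when $s'=0$ and $r=2$.

The *regular zone* is defined by $a>b$, and **we assume $a>b$ throughout**. This is automatic when $r\le p$. Note that $a>b\ge\frac12$.

## 3 Minimax testing risk and separation radius

We observe
$$y_{jk}=\beta_{jk}+\varepsilon z_{jk},\qquad z_{jk}\ \text{independent }\mathcal N(0,1).$$
For a class $\Theta$, the minimax risk of detection at distance $\rho$ is
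$$R_\varepsilon(\Theta,\rho)=\inf_\psi\Big\{\mathbb E_0\psi+\sup_{\beta\in\Theta,\ \|\beta\|\ge\rho}\mathbb E_\beta(1-\psi)\Big\},$$
where the infimum runs over all tests. We fix $\delta\in(0,1)$ and define the separation radius
$$\rho_\varepsilon(\Theta)=\inf\{\rho:R_\varepsilon(\Theta,\rho)\le\delta\}.$$

Set $M=C/\varepsilon$ and $L=\log M$. All limits are taken as $M\to\infty$. The letters $c$ and $K$ denote positive constants that do not depend on $C$ or $\varepsilon$. The symbol $\asymp$ means equality up to such constants, and $\Phi$ is the standard Gaussian distribution function.

## 4 Results and discussion

### 4.1 Notation and two extremal problems

Put
$$\tau=\frac{s'+1/4}{s+1/4},\qquad \sigma=\frac{p(b-1/2)}{r(a-1/2)},\qquad \gamma=\frac{r\tau}p,\qquad \Delta=\frac1r-\frac\tau p-\frac{1-\tau}2 .$$
Since $a-\frac12=p(s+\frac14)+\frac{p-2}4$, and likewise for $b$,
$$(a-\tfrac12)(r-2)-(b-\tfrac12)(p-2)=-2pr(s+\tfrac14)\Delta. \tag{1}$$
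When $\Delta=0$, we have $1-\gamma=r(1-\tau)/2$, and hence
$$0<\gamma<1,\qquad r=\gamma p+2(1-\gamma),\qquad b-\tfrac12=\gamma(a-\tfrac12). \tag{2}$$
Then either $p=r=2$, or $r$ lies strictly between $p$ and $2$. Each case has its own extremal problem.

**The case $p=r=2$.** Let $\bar q=\max(q,2)$. For $v,H>0$, define
$$\mathcal E(v,H)=\sup\Big\{\sum_{j\in\mathbb Z}2^{j(b-\frac12)}u_j:\ u_j\ge0,\ \ \tfrac12\sum_ju_j^2\le v^2,\ \ \big\|(2^{j(a-\frac12)}u_j)_j\big\|_{l_{\bar q/2}}\le H\Big\}.$$
Every feasible sequence satisfies
$$u_j\le\min\big(\sqrt2\,v,\ H2^{-j(a-\frac12)}\big), \tag{3}$$
and any single coordinate satisfying (3) is feasible. Therefore $\mathcal E(v,H)\asymp v^{1-\tau}H^\tau$, uniformly in $v$ and $H$.

The function $\mathcal E$ is also nondecreasing, concave and homogeneous of degree one. Since $\mathcal E(Kv,H)\ge2\mathcal E(v,H)$ for a fixed $K$, it follows that for $v_1<v_2$,
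$$(1+c)\,\mathcal E(v_1,H)\le\mathcal E(v_2,H)\le(v_2/v_1)\,\mathcal E(v_1,H), \tag{4}$$
where $c>0$ depends on $v_2/v_1$ but not on $H$.

**The case $\Delta=0$, $p\ne2$.** Let $\omega=2^{(a-1/2)/(p-2)}$, so that $\omega\ne1$. A *profile* is a nonincreasing, right-continuous function $G:(0,\infty)\to[0,\infty)$. For a profile $G$ and a sequence of profiles $(G_j)$, put
$$m_\nu(G)=\int_0^\infty\nu x^{\nu-1}G(x)\,dx,\qquad W=\sup_{t>0}\Big(\sum_j\big[(t\omega^j)^pG_j(t\omega^j)\big]^{q/p}\Big)^{p/q}.$$
Shifting the index $j$ does not change $W$. Define
$$\kappa_d=\sup\Big\{\frac1d\sum_{j=1}^dm_r(G_j):\ \frac1d\sum_{j=1}^dm_2(G_j)\le1,\ W\le1\Big\},\qquad \kappa=\limsup_{d\to\infty}\kappa_d .$$
A feasible string $G_1,\dots,G_d$ satisfies
$$\frac1d\sum_jG_j(x)\le\min(x^{-2},x^{-p}), \tag{5}$$
so $\kappa<\infty$. The choice $G_j=c\,\mathbb 1_{(0,1)}$ shows that $\kappa>0$.

Replacing every $G_j$ by $\lambda G_j(\cdot/T)$ multiplies $m_\nu$ by $\lambda T^\nu$ and $W$ by $\lambda T^p$. By (2), any $d$ consecutive profiles therefore satisfy
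$$\sum_jm_r(G_j)\le\kappa_d\Big(\sum_jm_2(G_j)\Big)^{1-\gamma}(dW)^\gamma . \tag{6}$$

### 4.2 Main results and comments

**Theorem 1.** *Assume $a>b$.*

- *If $\Delta>0$, then $\rho_\varepsilon(\mathcal{WB})\asymp\rho_\varepsilon(\mathcal B)\asymp\varepsilon M^\tau$.*
- *If $\Delta<0$, then $\rho_\varepsilon(\mathcal{WB})\asymp\rho_\varepsilon(\mathcal B)\asymp\varepsilon M^\sigma$.*
- *If $\Delta=0$, then*
$$\rho_\varepsilon(\mathcal{WB})\asymp\begin{cases}\varepsilon M^\tau L^{\tau/2}&\text{if }p=2,\\[2pt] \varepsilon M^\tau L^{\frac1r-\frac{1-\tau}4}&\text{if }p\ne2,\end{cases}\qquad\text{and}\qquad\frac{\rho_\varepsilon(\mathcal{WB})}{\rho_\varepsilon(\mathcal B)}\ge c\,L^{\tau/\max(p,q)} .$$

The next two theorems make the case $\Delta=0$ exact.

**Theorem 2.** *Let $p=r=2$. For $v>0$, put*
$$H=\frac{2L}{4s+1}\,M^2,\qquad \rho(v)=\varepsilon\sqrt{\mathcal E(v,H)} .$$
*Then $R_\varepsilon(\Theta,\rho(v))\to2\Phi(-v/2)$ for both*
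$$\Theta=\mathcal{WB}_{s,2,q}(C)\qquad\text{and}\qquad\Theta=\mathcal B_{s,2,\max(q,2)}\Big(C\sqrt{\tfrac{2L}{4s+1}}\Big).$$

**Theorem 3.** *Let $a>b$, $\Delta=0$ and $p\ne2$. For $v>0$, put*
$$n=\frac{|p-2|\,\log_2M}{(4s+1)(a-\frac12)},\qquad \rho(v)^r=\kappa\,\varepsilon^r\,(v\sqrt{2n})^{1-\gamma}(nM^p)^\gamma .$$
*Then $R_\varepsilon(\mathcal{WB},\rho(v))\to2\Phi(-v/2)$.*

In both theorems, monotonicity of the risk in $\rho$ gives $\rho_\varepsilon\sim\rho(v)$, where $2\Phi(-v/2)=\delta$. For Theorem 2 this uses (4). When $q=p$, the constant $\kappa$ can be computed.

**Proposition 1.** *In the setting of Theorem 3, let $q=p$ and $\Omega=\max(\omega,1/\omega)$. Then*
$$\kappa=\max_{1\le\mu\le\Omega}\frac{I_r(\mu)}{I_2(\mu)^{1-\gamma}},\qquad I_\nu(\mu)=\int_1^\Omega\min(x,\mu)^\nu\,p\,x^{-p-1}dx .$$
*If $p>2$, the maximum is attained at $\mu=\Omega$.*

For example, $(s,p,q,s',r)=(\frac18,4,4,0,3)$ lies on the surface and gives $\kappa=\sqrt{8/3}$. The unweighted weak $l_1$ ball $\mathcal{WB}_{1/2,1,1}(C)$ lies on it when $s'=0$ and $r=\frac32$.

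The gap has a simple source. The weak constraint is imposed separately at each amplitude, so a signal can exhaust it at many amplitudes at once. The hard signals for detection have amplitudes between $\varepsilon2^{-j/4}$ and $\varepsilon$, a range containing about $L$ dyadic scales. When $\Delta\ne0$, one end of this range dominates. When $\Delta=0$, all these scales are equally useful.

**Remark 1.** For $p=r=2$, a wide spread of amplitudes is necessary even for the rate. Suppose that $\beta\in\mathcal{WB}$ and that, at each level, its nonzero $|\beta_{jk}|$ lie in at most $d$ intervals $(2^i,2^{i+1}]$. Then $\sum_k\beta_{jk}^2\le4dC^22^{-2js}$. Lemma 1 below, with $2^{j_0(a-1/2)}=dM^2$, detects such signals at distance $K\varepsilon M^\tau d^{\tau/2}$. So two-point and three-point priors cannot give the lower bound, although they give the right order in estimation.

**Remark 2.** The test in the proof of Theorem 3 does not involve $q$. For fixed $C$ it can be built with $C=1$, since this moves the relevant levels by $O(1)$. It is thus sharply adaptive to $q$ and $C$. For Sobolev ellipsoids, sharp adaptation to the radius is impossible at the critical rate (Ji and Nussbaum, 2017).

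### 4.3 Two consequences for estimation

**Corollary 1.** *Fix $C$, and let $\|\cdot\|$ be the $L_2$ norm.*

1. *If $0<s\le\frac14$, then*
$$\inf_{\hat T}\sup_{\beta\in\mathcal{WB}_{s,2,q}(C)}\mathbb E_\beta\big(\hat T-\|\beta\|^2\big)^2\asymp\big(\varepsilon^{8s}L\big)^{2/(4s+1)} .$$
2. *Let $s>0$ and $\alpha<\frac12$. Every confidence ball with coverage at least $1-\alpha$ on $\mathcal{WB}_{s,2,q}(C)$ has expected diameter at least $c\,\varepsilon^{4s/(4s+1)}L^{1/(8s+2)}$ at $\beta=0$.*

Over the strong ball the first risk has no logarithm (Bickel and Ritov, 1988; Donoho and Nussbaum, 1990). The second statement rules out adaptation to smoothness $2s$, which is possible over strong balls (Cai and Low, 2006).

**Proof.** An estimator with maximal risk $\mathcal R$ gives the test $\{\hat T>\rho^2/2\}$, whose total error is at most $8\mathcal R/\rho^4$. Theorem 1 then gives the lower bound in 1.

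For the upper bound, the $i$-th largest $\beta_{jk}^2$ at level $j$ is at most $C^22^{-2js}/i$. Hence
$$\sum_k\beta_{jk}^2\le C^2(1+j)2^{-2js}. \tag{7}$$
The estimator $\sum_{j\le J}\sum_k(y_{jk}^2-\varepsilon^2)$ has bias at most $KJ2^{-2Js}$ and variance at most $K(\varepsilon^42^J+\varepsilon^2)$. Take $2^{J(2s+1/2)}\asymp LM^2$.

For 2, reject when the confidence ball contains a point of norm at least $\rho$. This test has total error at most $2\alpha+\mathbb P_0(\text{diameter}\ge\rho)$. Apply Theorem 1 with $\delta=\alpha+\frac12$. $\square$

## 5 Proofs of the theorems

Write $x_{jk}=y_{jk}/\varepsilon=\theta_{jk}+z_{jk}$ and $N_j(t)=\#\{k:|\theta_{jk}|>t\}$. Membership of $\mathcal{WB}$ reads
$$\sum_j\big(2^{j(a-1)}t^pN_j(t)\big)^{q/p}\le M^q\qquad\text{for all }t>0. \tag{8}$$
Put
$$u_j=2^{-j/2}\int_0^\infty2tN_j(t)\,dt,\qquad D_j=2^{j(b-1)}\int_0^\infty rt^{r-1}N_j(t)\,dt,\qquad D=\sum_jD_j. \tag{9}$$
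Thus $u_j=2^{-j/2}\sum_k\theta_{jk}^2$ and $D=(\|\beta\|/\varepsilon)^r$. To *combine* tests means to reject when one of them rejects.

### 5.1 Tests and priors

Fix an integer $l\ge2$. We take $l=2$ when $\Delta\ge0$. For $\Delta<0$, it is chosen in the proof of Lemma 2. Let
$$h_j=2^{-j/2}\sum_k(\theta_{jk}^2+\theta_{jk}^{2l})\ \ge\ u_j .$$

**Lemma 1.** *Let $j_0\in\mathbb R$ and $A\ge1$. There is a test with type I error at most $KA^{-2}$, and type II error at most $KA^{-1/l}$ at every $\theta$ that violates*
$$h_j\le2A(1+|j-j_0|)\qquad\text{for all }j. \tag{10}$$

**Proof.** Let $V_j=2^{-j/2}\sum_k(x_{jk}^{2l}-\mathbb Ez_{jk}^{2l})$. The binomial formula gives $\mathbb E_\theta V_j\ge h_j$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}_\theta V_j\le K\Big(1+2^{-j}\sum_k\theta_{jk}^{4l-2}\Big)\le K\big(1+h_j^{2-1/l}\big).$$
Reject when $V_j>A(1+|j-j_0|)$ for some $j$. Both error bounds follow from Chebyshev's inequality. $\square$

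The next lemma locates the levels that matter. Let
$$j_1=\frac{\log_2M}{s+1/4},\qquad j_2=\frac{p\log_2M}{a-1/2},$$
and let $\mathcal J_0$ be the real interval with these endpoints. Its length is the number $n$ of Theorem 3.

**Lemma 2.** *Under (8),*
$$D_j\le K(1+h_j)\times\begin{cases}M^{r\tau}\,2^{-c|j-j_1|}&\text{if }\Delta>0,\\ M^{r\sigma}\,2^{-c|j-j_2|}&\text{if }\Delta<0,\\ LM^{r\tau}\,2^{-c\,\mathrm{dist}(j,\mathcal J_0)}&\text{if }\Delta=0.\end{cases}$$

**Proof.** We have
$$N_j(t)\le\min\big\{2^j,\ \ 2^{j/2}h_jt^{-2},\ \ M^p2^{j(1-a)}t^{-p},\ \ 2^{j/2}h_jt^{-2l}\big\}. \tag{11}$$
With $t=2^{-w}$, this gives $D_j\le K(1+h_j)\int_{\mathbb R}2^{F(j,w)}dw$, where $F=\min_iF_i$ and
$$F_1=bj-rw,\qquad F_2=(b-\tfrac12)j+(2-r)w,$$
$$F_3=p\log_2M+(b-a)j+(p-r)w,\qquad F_4=(b-\tfrac12)j+(2l-r)w .$$
We determine the maximum $F^*$ of $F$ on $\mathbb R^2$ and the set $Z$ of maximizers. The only solution of $F_1=F_2=F_3$ is $P_1=(j_1,j_1/4)$, where $F_4\ge F_2$. The only solution of $F_2=F_3=F_4$ is $P_2=(j_2,0)$, where $F_1\ge F_2$.

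Comparing coefficients shows that
$$r\Delta\,F_1+\tfrac{r(1-\tau)}2\,F_2+\gamma F_3\equiv r\tau\log_2M,$$
and the three weights sum to one. If $\Delta>0$, they are positive, so $F^*=r\tau\log_2M$ and $Z=\{P_1\}$. If $\Delta=0$, the maximum is the same and
$$Z=\big\{(j,w):\ (a-\tfrac12)j-(p-2)w=p\log_2M,\ \ 0\le w\le j/4\big\}=[P_1,P_2]. \tag{12}$$

If $\Delta<0$, put $\gamma'=(b-\frac12)/(a-\frac12)$ and $\gamma''=(r-2-\gamma'(p-2))/(2l-2)$. Then
$$(1-\gamma'-\gamma'')F_2+\gamma'F_3+\gamma''F_4\equiv r\sigma\log_2M .$$
By (1), $\gamma''>0$. Also $\gamma'>0$, because $b=\frac12$ would force $r=1$ and contradict (1). As $\gamma'<1$, we can fix $l$ so that $\gamma'+\gamma''<1$. Hence $F^*=r\sigma\log_2M$ and $Z=\{P_2\}$.

Hoffman's (1952) bound states that the distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. The constant depends only on their linear parts. Applied to $Z=\{F_i\ge F^*\text{ for all }i\}$, it gives $F\le F^*-c\,\mathrm{dist}(\cdot,Z)$. Now integrate in $w$, noting that the segment (12) has length $O(L)$. $\square$

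**Lemma 3.** *Let $e_j\ge0$ be finitely many weights with $2\sum_je_j^2=1$, supported on levels $j\ge\underline j$, where $\underline j\to\infty$. Put*
$$S=\sum_je_j2^{-j/2}\sum_k(x_{jk}^2-1),\qquad e(\theta)=\sum_je_ju_j .$$
*Then $S=S_0+e(\theta)+\zeta$, where $S_0$ depends only on the noise, $S_0$ converges in law to $\mathcal N(0,1)$, and $\mathbb E_\theta\zeta^2\le4\cdot2^{-\underline j/2}e(\theta)$. Consequently, for fixed $v>0$,*
$$\mathbb P_0(S>v/2)+\sup_{e(\theta)\ge v}\mathbb P_\theta(S\le v/2)\le2\Phi(-v/2)+o(1).$$

**Proof.** Expand the squares. The term $S_0$ is a weighted sum of the variables $z_{jk}^2-1$, with variance one and largest weight tending to zero. The cross term $\zeta$ has variance $4\sum_je_j^22^{-j/2}u_j$. In particular, $\zeta/e(\theta)\to0$ in probability, uniformly on $\{e(\theta)\ge v\}$. $\square$

Our sharp lower bounds use priors of the following form. First draw a variable $\xi$ with finitely many values. Given $\xi$, the $\theta_{jk}$ are independent and symmetric, with
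$$2^j\,\mathbb P(|\theta_{jk}|>t\mid\xi)=\bar N_j(t).$$
They vanish outside a nonrandom set of $O(L)$ levels whose minimum tends to infinity. Define $\bar u_j$ and $\bar D$ from $\bar N_j$ as in (9). With $\xi'$ an independent copy of $\xi$, put
$$Q=\tfrac12\sum_j\bar u_j(\xi)\,\bar u_j(\xi').$$
Let $\Lambda$ be the likelihood ratio of the mixture with respect to $\mathbb P_0$.

**Lemma 4.** *Assume that*

*(a) all $\bar N_j$ vanish on $[t_+,\infty)$ for some nonrandom $t_+\to0$, and their nonzero values are at least $L^2$;*

*(b) $Q$ is uniformly bounded, $\operatorname{Var}Q\to0$ and $\limsup\mathbb EQ\le v^2$.*

*Then $\liminf\mathbb E_0\min(1,\Lambda)\ge2\Phi(-v/2)$. Assume in addition that*

*(c) for some fixed $\eta>0$ and every $\xi$, the $\bar N_j$ satisfy (8) with $(1-\eta)M$ in place of $M$, and $\bar D\ge(1+\eta)(\rho/\varepsilon)^r$.*

*Then $\liminf R_\varepsilon(\mathcal{WB},\rho)\ge2\Phi(-v/2)$.*

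**Proof.** If $\hat F$ is the empirical distribution function of a uniform sample, then $\hat F(u)/u$ is a reverse martingale (Shorack and Wellner, 1986). The quantile transform and Doob's inequality give, for every $\eta'>0$,
$$\mathbb P\Big(\sup_{t:\bar N_j(t)>0}\Big|\frac{N_j(t)}{\bar N_j(t)}-1\Big|>\eta'\ \Big|\ \xi\Big)\le\frac1{\eta'^2L^2}.$$
Also $N_j(t)=0$ almost surely where $\bar N_j(t)=0$. Summing over levels, we get
$$N_j(t)=(1+o_P(1))\bar N_j(t)\qquad\text{uniformly in }j,t. \tag{13}$$
Under (c), the prior probability of the alternative therefore tends to one, and $R_\varepsilon(\mathcal{WB},\rho)\ge\mathbb E_0\min(1,\Lambda)-o(1)$.

It remains to prove the first claim. We use a second moment argument in the manner of Janson (1995). By passing to a subsequence, assume $\mathbb EQ\to v_0^2\le v^2$. Let $\theta'$ be an independent copy of $\theta$. Symmetry and the bound $\cosh x\le1+\frac{x^2}2\cosh(t_+^2)$ for $|x|\le t_+^2$ give
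$$\mathbb E_0\Lambda^2=\mathbb E\,e^{\langle\theta,\theta'\rangle}\le\mathbb E\exp\big(Q\cosh(t_+^2)\big)\longrightarrow e^{v_0^2}.$$
If $v_0=0$, then $\Lambda\to1$ in $L_2$ and we are done.

Otherwise apply Lemma 3 with $e_j=\mathbb E\bar u_j/(2\sqrt{\mathbb EQ})$. We have $\sum_je_j\bar u_j=\mathbb E(Q\mid\xi)/\sqrt{\mathbb EQ}\to v_0$ in probability. By (13), $e(\theta)\to v_0$ as well. So $S$ converges in law to $\mathcal N(0,1)$ under $\mathbb P_0$ and to $\mathcal N(v_0,1)$ under the mixture. For $f$ bounded and continuous, and $z$ standard Gaussian,
$$\limsup\mathbb E_0(\Lambda-f(S))^2\le e^{v_0^2}-2\mathbb Ef(z+v_0)+\mathbb Ef(z)^2=\mathbb E\big(e^{v_0z-v_0^2/2}-f(z)\big)^2 .$$
The right side can be made arbitrarily small. Hence
$$\mathbb E_0\min(1,\Lambda)\to\mathbb E\min\big(1,e^{v_0z-v_0^2/2}\big)=2\Phi(-v_0/2)\ge2\Phi(-v/2).\qquad\square$$

### 5.2 Proof of Theorem 1 when $\Delta\ne0$

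**Upper bound.** Use Lemma 1 with a large constant $A$, taking $j_0=j_1$ if $\Delta>0$ and $j_0=j_2$ if $\Delta<0$. By Lemma 2, a signal satisfying (8) and (10) has $D\le KM^{r\tau}$ in the first case and $D\le KM^{r\sigma}$ in the second. This bounds $\rho_\varepsilon(\mathcal{WB})$.

**Lower bound.** We recall the classical construction for $\mathcal B$. Split one level $j$ into $N$ equal groups. Independently in each group, give one uniformly chosen coordinate the value $\pm t$, with a random sign and $t\le1$. Then
$$\mathbb E_0\Lambda^2=\big(1+N2^{-j}(\cosh t^2-1)\big)^N\le\exp(N^2t^42^{-j}).$$
If $\Delta>0$, take $j=\lfloor j_1\rfloor$, $N=2^j$ and $t=c2^{-j/4}$. If $\Delta<0$, take $j=\lfloor j_2\rfloor$, $N=2^{\lfloor j/2\rfloor}$ and $t=c$.

For $c\le1$, the signals lie in $\mathcal B$ and have $D\asymp M^{r\tau}$ or $D\asymp M^{r\sigma}$, respectively. Since $\mathbb E_0\Lambda^2\le e^{c^4}$, the risk exceeds $\delta$ when $c$ is small. $\square$

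### 5.3 Proof of Theorem 2

Here $a-1=2s$ and $D_j=2^{j(b-1/2)}u_j$. Define $j_0$ by $2^{j_0(a-1/2)}=H$, and let $\ell=L/(4s+1)$. Then
$$H=2\ell M^2,\qquad\log2^{j_0/4}=\ell+O(\log L),\qquad\mathcal E(v,H)\asymp2^{j_0(b-1/2)} .$$
We work in a window $\mathcal J=\{j:|j-j_0|\le I\}$, where $I$ is a large constant.

**Upper bound.** Fix $0<v_1<v$, a small $\eta>0$ and a large $A$. Consider an alternative satisfying (8) and (10).

Apply (10) below the window and (7) above it. The levels outside $\mathcal J$ contribute at most $KA2^{-cI}\mathcal E(v,H)$ to $D$. For $I$ large, we obtain
$$\sum_{j\in\mathcal J}2^{j(b-\frac12)}u_j\ge(1-\eta)\,\mathcal E(v,H). \tag{14}$$

Let $t_-=2^{-j_0/4}/L$. For $j\in\mathcal J$, the first and last bounds in (11) show that the ranges $t<t_-$ and $t>L$ contribute $O(L^{-2})$ to $u_j$. Hence
$$2^{j(a-\frac12)}u_j\le o(H)+2\int_{t_-}^L2^{2js}t^2N_j(t)\,\frac{dt}t .$$
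By (8), for each $t$ the sequence $(2^{2js}t^2N_j(t))_j$ has $l_{\bar q/2}$ norm at most $M^2$. Since $\log(L/t_-)\sim\ell$, Minkowski's inequality gives, for large $M$,
$$\big\|(2^{j(a-\frac12)}u_j)_{j\in\mathcal J}\big\|_{l_{\bar q/2}}\le(1+\eta)H. \tag{15}$$

Let $\mathcal U\subset[0,\infty)^{\mathcal J}$ be the closed convex set defined by (14) and (15). If it is empty, the test of Lemma 1 suffices. Otherwise let $u^*$ be its point of least Euclidean norm. For small $\eta$, (4) gives
$$\mathcal E(v_1,(1+\eta)H)\le(1+\eta)\,\mathcal E(v_1,H)<(1-\eta)\,\mathcal E(v,H),$$
so $|u^*|>\sqrt2\,v_1$. By convexity, the weights $e=u^*/(\sqrt2|u^*|)$ satisfy $\sum_je_ju_j\ge v_1$ on $\mathcal U$.

Combining the tests of Lemmas 1 and 3 gives
$$\limsup R_\varepsilon(\mathcal{WB},\rho(v))\le2\Phi(-v_1/2)+KA^{-1/2}.$$
Let $A\to\infty$ and $v_1\uparrow v$.

The same proof applies to the strong ball of the theorem, whose radius is $\varepsilon\sqrt H$. Its definition gives (15) directly. It also gives $u_j\le H2^{-j(a-1/2)}$, which replaces (7).

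**Lower bound.** Fix $v_1>v$, and take a nearly optimal sequence for $\mathcal E(v_1,H)$. Restrict it to $\mathcal J$, multiply it by $1-\eta$, and delete the coordinates smaller than $1/L$. Call the result $(\bar u_j)$, and put $A_j=2^{j(a-1/2)}\bar u_j/H$. By (3) and (4), if $\eta$ is small and $I$ is large, then eventually
$$\tfrac12\sum_j\bar u_j^2\le v_1^2,\qquad\|(A_j)\|_{l_{\bar q/2}}\le1-\eta,\qquad\sum_j2^{j(b-\frac12)}\bar u_j\ge(1+\eta)\,\mathcal E(v,H). \tag{16}$$

For the strong ball, take $\theta_{jk}=\pm(2^{-j/2}\bar u_j)^{1/2}$ with independent signs. This prior lives on the alternative, and the first part of Lemma 4 applies.

For the weak ball, at each level with $\bar u_j>0$ we choose an interval $[\alpha_j,\mu_j]\subset\mathcal T=[2^{-j_0/4},1/L]$ and set
$$\bar N_j(t)=\frac{k_j}{\max(t,\alpha_j)^2}\,\mathbb 1_{t<\mu_j},\qquad k_j=\frac{2^{j/2}\,\bar u_j}{1+2\log(\mu_j/\alpha_j)} .$$
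A nonzero coefficient then has modulus $\min(\alpha_jX,\mu_j)$, where $X$ is Pareto(2). The choice of $k_j$ makes (9) return the prescribed $\bar u_j$, and
$$2^{2js}k_j=\frac{2\ell A_jM^2}{1+2\log(\mu_j/\alpha_j)} .$$
The logarithmic length of $\mathcal T$ is $\ell+O(\log L)$. The choice of intervals depends on $q$.

- If $q\ge2$, take $[\alpha_j,\mu_j]=\mathcal T$ at every level. Then $2^{2js}t^2\bar N_j(t)\le(1+o(1))A_jM^2$ for all $t$.
- If $q<2$, take disjoint intervals of logarithmic lengths $A_j\ell/(1-\eta/2)$, separated by logarithmic gaps $\sqrt L$. They fit in $\mathcal T$ because $\sum_jA_j\le1-\eta$. For each $t$, one of the numbers $2^{2js}t^2\bar N_j(t)$ is at most $(1-\eta/2)M^2$, and the others are at most $e^{-2\sqrt L}M^2$.

In both cases, (16) gives condition (c) of Lemma 4, with a smaller $\eta$. Also $\bar N_j\le KM^22^{-2js}2^{j_0/2}=O(2^j/L)$, so the prior is well defined.

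Condition (a) holds because $\mu_j\le1/L$ and $k_j\ge c2^{j/2}/L^2$. Condition (b) holds with $v_1$ and constant $\xi$. Apply Lemma 4 and let $v_1\downarrow v$. $\square$

### 5.4 Proof of Theorem 3

To a signal we attach the profiles
$$G_j(x)=2^{-j/2}\,\omega^{-2j}\,N_j(x\omega^{-j}).$$
We have $\omega^{p-2}=2^{a-1/2}$, and $\omega^{r-2}=2^{b-1/2}$ by (2). Therefore
$$u_j=m_2(G_j),\qquad D_j=m_r(G_j),\qquad2^{j(a-1)}t^pN_j(t)=(t\omega^j)^pG_j(t\omega^j). \tag{17}$$
So (8) says exactly that $W\le M^p$.

**Upper bound.** Let $\mathcal J$ be the set of levels within $\sqrt L$ of $\mathcal J_0$, and let $d=|\mathcal J|\sim n$. Use Lemma 1 with $A=L$ and $j_0=j_1$. Its errors tend to zero. For a signal satisfying (8) and (10), Lemma 2 gives
$$\sum_{j\notin\mathcal J}D_j\le KL^32^{-c\sqrt L}M^{r\tau}=o(M^{p\gamma}). \tag{18}$$
If this signal also has $D\ge(\rho(v)/\varepsilon)^r$, then (6), (17) and (18) give, uniformly,
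$$\sum_{j\in\mathcal J}u_j\ge(1-o(1))\,v\sqrt{2d}.$$
Combine with the test of Lemma 3 with weights $e_j=(2d)^{-1/2}$ on $\mathcal J$. The total error is at most $2\Phi(-v/2)+o(1)$.

**Lower bound.** Fix $v_1>v$ and a small $\eta>0$. We repeat a nearly optimal string of profiles across $\mathcal J_0$. Random offsets spread its energy evenly over the levels.

*Step 1: the string.* Let $B>1$ be large, and put $g=\lceil3\log B/|\log\omega|\rceil$. Choose $d$ with $d/(d+g)\ge1-\eta$ and $\kappa_d>\kappa-\eta$. Take a feasible string $G_1,\dots,G_d$ whose value exceeds $\kappa-\eta$.

Replace each $G_i(x)$ by $G_i(\max(x,1/B))\,\mathbb 1_{x<B}$. This decreases the profiles, so the string stays feasible. By (5), its value drops by at most $\eta$ if $B$ is large, whatever $d$ is.

Next set to zero all values not exceeding a small positive constant. By monotone convergence, this costs at most another $\eta$. The string now has value at least $\kappa-3\eta$. Its profiles vanish on $[B,\infty)$, and their nonzero values lie in $[c,B^p]$.

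*Step 2: gluing.* Place any number of copies of the string on $\mathbb Z$, with at least $g$ zero profiles between successive copies. Fix $t$. The indices with $B^{-2}\le t\omega^j<B$ meet at most one copy. Those with $t\omega^j\ge B$ contribute nothing to $W^{q/p}$. The remaining ones contribute at most
$$\sum_{j:\,t\omega^j<B^{-2}}(t\omega^jB)^q\le KB^{-q}.$$
So every such arrangement has $W\le1+\eta$, provided $B$ was chosen large enough.

*Step 3: random offsets.* Fix an integer $P\ge1/\eta$. Let $\mathcal J$ be the set of levels in $\mathcal J_0$ at distance at least $\sqrt L$ from both endpoints, so that $|\mathcal J|\sim n$. Cut $\mathcal J$ into blocks of $(P+1)(d+g)$ consecutive levels, and discard the remainder.

Call the string followed by $g$ zeros a *period*. In each block, place $P$ consecutive periods, starting at an offset uniform on $\{0,\dots,d+g-1\}$. Fill the other levels with zeros. The offsets are independent and together form $\xi$. Denote the resulting profiles by $G_j^\xi$.

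As the offset varies, a given level occupies each position of the period at most once. Hence
$$\mathbb E\,m_2(G_j^\xi)\le1,\qquad\text{and}\qquad\sum_jm_r(G_j^\xi)\ge(1-o(1))(1-\eta)^2(\kappa-3\eta)\,n\quad\text{for every }\xi. \tag{19}$$

*Step 4: the prior.* Let $u=v_1\sqrt{2/n}$. Define $T$ by $uT^{p-2}=(1-2\eta)M^p$, put $t_j=T\omega^{-j}$, and set
$$\bar N_j(t)=u\,2^{j/2}\,t_j^{-2}\,G_j^\xi(t/t_j).$$
Let $(j,w_j)$ be the point of the segment (12) with first coordinate $j$. Then $-\log_2t_j=w_j+O(\log L)$. On $\mathcal J$, both $w_j$ and $j/4-w_j$ are at least $c\sqrt L$. It follows that $\max_{\mathcal J}t_j\to0$ and $\bar N_j=o(2^j)$ uniformly. The nonzero values of $\bar N_j$ are at least $cu2^{j/2}\ge L^2$. So the prior is well defined and satisfies (a).

We have $\bar u_j=u\,m_2(G_j^\xi)$. Thus $Q$ is a sum of $O(n)$ independent terms of size $O(1/n)$, one for each block. By (19), $\mathbb EQ\le\frac12|\mathcal J|u^2\to v_1^2$. This is (b).

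Finally, the profiles attached to $\bar N_j$ are $uT^{-2}G_j^\xi(\cdot/T)$. By Step 2, they have $W\le(1+\eta)(1-2\eta)M^p$. By (17) and (19),
$$\bar D\ge(1-o(1))(1-\eta)^2(1-2\eta)^\gamma(\kappa-3\eta)\,(v_1\sqrt{2n})^{1-\gamma}(nM^p)^\gamma .$$
Since $v_1>v$, condition (c) holds for $\rho=\rho(v)$ when $\eta$ is small. Apply Lemma 4 and let $v_1\downarrow v$. $\square$

### 5.5 Proof of Theorem 1 when $\Delta=0$

The orders of $\rho_\varepsilon(\mathcal{WB})$ follow from Theorems 2 and 3, because $p\gamma=r\tau$ and $\frac{1+\gamma}{2r}=\frac1r-\frac{1-\tau}4$. It remains to bound $\rho_\varepsilon(\mathcal B)$ from above.

Let $p=2$. Theorem 2 gives $\rho_\varepsilon(\mathcal B_{s,2,\bar q}(\varepsilon\sqrt H))\asymp\varepsilon H^{\tau/2}$ for all large $H$. Since $\mathcal B\subset\mathcal B_{s,2,\bar q}(C)$, we get $\rho_\varepsilon(\mathcal B)\le K\varepsilon M^\tau$. The ratio of the radii is therefore at least $cL^{\tau/2}$.

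Let $p\ne2$, and keep $\mathcal J$ and $d$ from the upper bound in Section 5.4. We have $m_p(G_j)=2^{j(a-1)}\sum_k|\theta_{jk}|^p$. On $\mathcal B$, Hölder's inequality gives
$$\sum_{j\in\mathcal J}D_j\le\Big(\sum_{\mathcal J}u_j\Big)^{1-\gamma}\Big(\sum_{\mathcal J}m_p(G_j)\Big)^\gamma\le\Big(\sum_{\mathcal J}u_j\Big)^{1-\gamma}\big(d^{(1-p/q)_+}M^p\big)^\gamma .$$
Use this in place of (6), with the same test and with $v$ such that $2\Phi(-v/2)<\delta$. We obtain
$$\rho_\varepsilon(\mathcal B)^r\le K\varepsilon^r\,n^{(1-\gamma)/2}\big(n^{(1-p/q)_+}M^p\big)^\gamma .$$
The ratio of the radii is at least $c\,n^{\gamma\min(1,p/q)/r}=c\,n^{\tau/\max(p,q)}$, and $n\asymp L$. $\square$

## 6 Appendix: Proof of Proposition 1

A profile with $m_2(G_j)<\infty$ is the tail function of a measure $\pi_j$ on $(0,\infty)$, and $m_\nu(G_j)=\int x^\nu d\pi_j$. Let $\tilde\pi$ be the sum over $j$ of $\omega^{jp}$ times the image of $\pi_j$ under $x\mapsto x\omega^{-j}$. Since $q=p$,
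$$W\le1\iff\tilde\pi((t,\infty))\le t^{-p}\quad\text{for all }t>0. \tag{20}$$

**Lower bound.** Let every $\pi_j$ be $px^{-p-1}dx$ restricted to $[1,\Omega]$. Then $\tilde\pi$ is $pt^{-p-1}dt$ restricted to an interval, so $W\le1$. Moving mass from $x$ to $\min(x,\mu)$ can only decrease $W$. By (6), $\kappa\ge I_r(\mu)/I_2(\mu)^{1-\gamma}$ for every $\mu\in[1,\Omega]$.

**Upper bound.** Let $\varphi(x)=x^r-(1-\gamma)x^2$ and $\bar\varphi(x)=\sup_{0<z\le x}\varphi(z)$.

If $p<2$, then $\bar\varphi(x)=\varphi(\min(x,\mu_0))$, where $\mu_0^{2-r}=r/(2-2\gamma)>1$. If $p>2$, then $\bar\varphi=\max(\varphi,0)$, and we put $\mu_0=\infty$.

With $y=x^{2-p}$, we have $x^{-p}\varphi(x)=y^{1-\gamma}-(1-\gamma)y$. Hence $\chi(x)=x^{-p}\bar\varphi(x)$ is continuous, nondecreasing on $(0,1]$, and positive and decreasing on $[1,\infty)$. It is also integrable against $dx/x$.

Choose $x_0\in[1/\Omega,1]$ with $\chi(x_0)=\chi(\Omega x_0)$. On $[x_0,\Omega x_0]$, the function $\chi$ is at least as large as anywhere outside, and $\bar\varphi(x)=\varphi(\min(x,\mu_0))$. Put
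$$m_\nu^*=\int_{x_0}^{\Omega x_0}\min(x,\mu_0)^\nu\,px^{-p-1}dx=x_0^{\nu-p}I_\nu(\mu^*),\qquad\mu^*=\min(\mu_0/x_0,\Omega).$$

Take profiles $G_1,\dots,G_d$ with $W\le1$ and finite $m_2$. The function $\Psi(t)=\max_{1\le j\le d}\omega^{-jp}\bar\varphi(t\omega^j)$ is nonnegative and nondecreasing. By (20),
$$\sum_j\int\varphi\,d\pi_j\le\int\Psi\,d\tilde\pi\le\int_0^\infty\Psi(t)\,pt^{-p-1}dt=p\int_0^\infty\max_{1\le j\le d}\chi(t\omega^j)\,\frac{dt}t .$$
The $d$ sets $\{t:x_0\le t\omega^j<\Omega x_0\}$ tile an interval. On the $j$-th set, the maximum is attained at $j$. Outside their union, it is attained at $j=1$ or $j=d$. Therefore
$$\frac1d\sum_j\big(m_r(G_j)-(1-\gamma)m_2(G_j)\big)\le m_r^*-(1-\gamma)m_2^*+\frac Kd. \tag{21}$$

Now take a string feasible for $\kappa_d$, and rescale it with $\lambda T^p=1$ and $\lambda T^2=m_2^*$. Its average $m_2$ becomes at most $m_2^*$, and its average $m_r$ is multiplied by $(m_2^*)^{1-\gamma}$. So (21) gives $(m_2^*)^{1-\gamma}\kappa_d\le m_r^*+K/d$. Letting $d\to\infty$,
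$$\kappa\le\frac{m_r^*}{(m_2^*)^{1-\gamma}}=\frac{I_r(\mu^*)}{I_2(\mu^*)^{1-\gamma}} .$$
When $p>2$, we have $\mu^*=\Omega$. $\square$
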